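# Structured trust regions use many directions of negative curvature at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unconstrained minimization of a sum of $p$ element functions with Lipschitz continuous Hessians, using the structured trust region of Conn, Gould and Toint. In a ball, the decrease obtainable from negative curvature depends only on the leftmost eigenvalue of the Hessian. We show that a step in the structured region collects the sum of all negative eigenvalues of a scaled Hessian, with a sharp constant. A related step gives an algorithm which, in $O(1+\epsilon^{-3/2}/(\kappa+1))$ iterations, finds a point that is approximately second-order critical once at most $\kappa$ elements are held fixed. If the initial objective gap is $O(p)$ and $\kappa$ is a fixed fraction of $p$, this count is independent of the size of the problem. The bound is optimal when the element dimensions are unrestricted, and methods that minimize Newton's model exactly in a Euclidean ball may need a multiple of $p$ iterations. In the same regime, for elements with bounded Hessians, size and overlap, a randomized matrix-free variant brings all but a fixed fraction of the gradient components and Hessian eigenvalues within tolerance using $O(\epsilon^{-7/4})$ Hessian-vector products, up to logarithmic factors.

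**Keywords:** Trust region methods, partial separability, negative curvature, worst-case complexity, large-scale optimization.

## 1 Introduction

Conn, Gould and Toint [7] proposed giving each element of a partially separable function its own trust region radius, so that the usual ball becomes an intersection of cylinders. They proved convergence to first-order critical points (see also [6]). Shahabuddin [18] studied further variants, and Liu and Li [13] use the same region in a derivative-free code. For the analogous regularization method, Chen, Toint and Wang [5] showed that exploiting the structure preserves the optimal order of first-order complexity. These results say that the structure does no harm. We look here for something that it gains.

Consider a saddle point of a large problem, with thousands of negative Hessian eigenvalues. The best step in a ball of radius $\Delta$ decreases Newton's model by $\frac12|\lambda_{\min}|\Delta^2$, exactly as if there were only one. Second-order theory is built on this estimate [8, 9]. *How much of the negative curvature can one step in a structured region use?* We show that it can use all of it, and we determine what this is worth over a whole run.

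The gain is measured by the number of elements that remain unsatisfied. We call a point critical outside a set of elements if the approximate first- and second-order conditions hold for the steps that leave those elements unchanged. A similar relaxation is used for equilibria of large games [1]. Tolerating $\kappa$ exceptional elements turns out to divide the optimal number of iterations by $\kappa+1$.

For comparison, suppose that each element involves a bounded number of variables, each variable occurs in a bounded number of elements, the element Hessians are uniformly bounded and Lipschitz continuous, and the initial gap is $O(p)$. We ask that all but a fixed fraction of the partial derivatives be $O(\epsilon)$ and, optionally, that all but a fixed fraction of the Hessian eigenvalues exceed $-O(\sqrt\epsilon)$.

| Cost and goal | From earlier bounds | This paper |
|---|---|---|
| Iterations, gradient and curvature | $p\,\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |
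| Iterations, gradient only | $\min\{p^{1/4}\epsilon^{-3/2},\epsilon^{-2}\}$ | $\epsilon^{-3/2}$ |
| Products, gradient and curvature (up to logarithms) | $p\,\epsilon^{-7/4}$ | $\epsilon^{-7/4}$ |
| Products, gradient only | $\min\{p^{1/8}\epsilon^{-7/4},\epsilon^{-2}\}$ | $\epsilon^{-7/4}$ |

Here "products" counts gradients and Hessian-vector products. The middle column is the best we can deduce from [9, 11, 12, 15] and steepest descent, using the Euclidean tolerance $\epsilon\sqrt\kappa$ in the gradient-only rows. The earlier second-order bounds control every eigenvalue, but do not improve when exceptions are allowed. At $\kappa=0$ our bounds have the same exponents as theirs.

Section 2 presents the problem, the decrease estimate and the algorithm. Its complexity is bounded in Section 3, and lower bounds follow in Section 4. Section 5 develops the matrix-free step, and Section 6 concludes.

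## 2 Negative curvature in a structured trust region

### 2.1 The problem, its models and criticality

We minimize $f(x)=\sum_{i=1}^p f_i(x)$ over $\mathbf R^n$, starting from $x_0$. The norm $\|\cdot\|$ is Euclidean.

**AS.1** There are known nonzero subspaces $\mathcal R_i$, together spanning $\mathbf R^n$, with orthogonal projectors $P_i$, such that $f_i(x)=f_i(P_ix)$.

**AS.2** Each $f_i$ is twice differentiable and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le L_i\|P_i(x-y)\|$, where $0\le L_i\le L$ and $L>0$.

**AS.3** $f(x_0)-\inf f\le D$.

We write $d_i=\dim\mathcal R_i$, $d=\max_i d_i$ and $\omega=\|\sum_iP_i\|$. For a set $F$ of elements, let
$$\mathcal N_F=\{v\mid P_iv=0\text{ for all }i\in F\}.$$
We say that $x$ is *$\epsilon$-critical outside $E$* if, for all $v\in\mathcal N_E$,
$$|\langle\nabla f(x),v\rangle|\le\epsilon\sum_i\|P_iv\| \tag{2.1}$$
and
$$\langle v,\nabla^2f(x)v\rangle\ge-\sqrt{L\epsilon}\sum_i\|P_iv\|^2. \tag{2.2}$$

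In the *coordinate case*, where each $\mathcal R_i$ is spanned by coordinate vectors, $\omega$ is the largest number of elements sharing a variable. The conditions then imply that at most $d|E|$ partial derivatives exceed $\omega\epsilon$ in modulus, and that at most $d|E|$ Hessian eigenvalues lie below $-\omega\sqrt{L\epsilon}$.

At a point $x$, let $m_i(s)$ be the second-order Taylor model of $f_i(x+s)$. By AS.2,
$$|f_i(x+s)-m_i(s)|\le\tfrac16L_i\|P_is\|^3,\qquad \|\nabla f_i(x+s)-\nabla m_i(s)\|\le\tfrac12L_i\|P_is\|^2. \tag{2.3}$$
The overall model $m=\sum_im_i$ has Hessian $H$. The decreases in $f,f_i,m,m_i$ along a step are denoted by $\delta f,\delta f_i,\delta m,\delta m_i$. Given positive radii $\Delta_i$, the structured trust region is the compact convex set
$$B=\{s\mid\|P_is\|\le\Delta_i\text{ for all }i\}.$$

### 2.2 The decrease due to negative curvature

Take weights $w_i>0$, and put $w(F)=\sum_{i\in F}w_i$ and $M_w=\sum_iw_iP_i/\Delta_i^2$. This matrix is positive definite. For $t\ge0$, define
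$$\nu(t)=\min\{w(F)\mid H+tM_w\text{ is positive semidefinite on }\mathcal N_F\},$$
the least weight of elements that must be frozen to remove all scaled curvature below $-t$. Define also
$$q_t(s)=m(s)-m(0)+\tfrac t2\langle s,M_ws\rangle .$$

We use a familiar active set operation. Suppose that $s\in B$, that $\|P_is\|=\Delta_i$ for $i\in F$, and that $0\ne v\in\mathcal N_F$. To *advance along $v$* is to replace $s$ by the last point of the ray $s+\alpha v$, $\alpha\ge0$, that lies in $B$. At that point some $i$ with $P_iv\neq0$ satisfies $\|P_is\|=\Delta_i$. This index is not in $F$, and we add it to $F$. The elements already in $F$ stay on their boundaries.

**Theorem 1** *Assume that AS.1 holds, and let $m$ be any quadratic. After at most $p$ advances along leftmost generalized eigenvectors, one obtains $s\in B$ with*
$$\delta m\ge\tfrac12\int_0^\infty\nu(t)\,dt. \tag{2.4}$$
*If $w_i=d_i$ and $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $M_w^{-1}H$, then*
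$$\delta m\ \ge\ \tfrac12\sum_{\lambda_j<0}|\lambda_j|\ \ge\ \frac{\Delta_{\min}^2}{2d\omega}\,\operatorname{tr}H_-, \tag{2.5}$$
*where $\Delta_{\min}=\min_i\Delta_i$ and $\operatorname{tr}H_-$ is the sum of the moduli of the negative eigenvalues of $H$.*

**Proof.** Start from $s_0=0$ and $F_0=\emptyset$. Let $t_j$ be the least $t\ge0$ for which $H+tM_w$ is positive semidefinite on $\mathcal N_{F_j}$, and stop if $t_j=0$. Otherwise there is a nonzero $v\in\mathcal N_{F_j}$ with $\langle v,(H+t_jM_w)v\rangle=0$. The function $q_{t_j}$ is affine along $s_j+\alpha v$. Choose the sign of $v$ so that it does not increase, and advance to obtain $s_{j+1}$ and $F_{j+1}$. There are at most $p$ advances, because $\mathcal N_F=\{0\}$ when $F$ contains every element.

We have $t_{j+1}\le t_j$ and $\langle s_{j+1},M_ws_{j+1}\rangle\ge w(F_{j+1})\ge\nu(t)$ for all $t\ge t_{j+1}$. Hence
$$q_{t_{j+1}}(s_{j+1})=q_{t_j}(s_{j+1})-\tfrac12(t_j-t_{j+1})\langle s_{j+1},M_ws_{j+1}\rangle\le q_{t_j}(s_j)-\tfrac12\int_{t_{j+1}}^{t_j}\nu(t)\,dt.$$
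Since $q_{t_0}(0)=0$ and $\nu(t)=0$ for $t\ge t_0$, summation gives (2.4).

If $w_i=d_i$, the codimension of $\mathcal N_F$ is at most $w(F)$. The minimax principle then shows that at most $\nu(t)$ of the $\lambda_j$ lie below $-t$. Integrating over $t$ gives the first inequality of (2.5). The second follows from the same principle and $M_w\preceq(d\omega/\Delta_{\min}^2)I$. □

The constant $\frac12$ cannot be improved. If the $\mathcal R_i$ are mutually orthogonal, $\nabla m(0)=0$ and $H=-\sum_i\mu_iP_i$ with $\mu_i\ge0$, then (2.4) and the first bound in (2.5) both equal the optimal decrease $\frac12\sum_i\mu_i\Delta_i^2$.

For $d=1$ and a concave quadratic form, the first bound in (2.5) is equivalent, by duality, to the theorem of Ball and Prodromou [2] on sections of the cube. Theorem 1 extends it to cylinders and replaces the eigenvalue count by $\nu$. With $w_i=1$, (2.4) involves no element dimensions at all. A different kind of guarantee, within a logarithmic factor of the optimal decrease, comes from semidefinite programming [14].

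Theorem 1 already has a consequence for the algorithm of [7]. Its constants $\eta_1,\eta_3,\mu_1,\mu_2,\gamma_1$ are used only in the next statement.

**Corollary 2** *Assume that AS.1–AS.3 hold. Run the algorithm of [7, Section 2.3] with Newton models and the region $B$, as in [7, Section 5.3], using steps that satisfy (2.5). For $\theta>0$, let $c=\min\{1-\eta_3,\mu_2-\mu_1\}$ and $\underline\Delta=\min\{\Delta_{\min,0},3c\gamma_1^3\theta/L\}$. Then at most*
$$\frac{2}{\eta_1\theta\underline\Delta^2}\cdot\frac Dp$$
*successful iterations precede the first iterate with $\operatorname{tr}[\nabla^2f(x_k)]_-\le\theta pd\omega$.*

**Proof.** Tests (2.58), (2.60) and (2.66) of [7] allow a radius to decrease only if $|\delta f_i-\delta m_i|>c\,\delta m/p$, and the new radius is at least $\gamma_1$ times the old one. Consider an iteration before the stated iterate at which all radii are at least $\underline\Delta$. By (2.5), $\delta m\ge\frac12p\theta\underline\Delta^2$. By (2.3), a radius that decreases satisfies $\Delta_i^3>3c\theta\underline\Delta^2/L$, so that $\gamma_1\Delta_i\ge\underline\Delta$. The lower bound on the radii therefore persists, and each successful iteration decreases $f$ by at least $\frac12\eta_1p\theta\underline\Delta^2$. □

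The factor $1/p$ in the tests of [7] is thus well suited to reducing the *mean* negative curvature. To obtain a sharp bound for every $\kappa$, we shall instead give each element an error allowance proportional to its squared relative displacement.

### 2.3 The algorithm

From now on $w_i=1$. We write $M=\sum_iP_i/\Delta_i^2$, $\|v\|_M^2=\langle v,Mv\rangle$ and $|v|_\Delta=\sum_i\|P_iv\|/\Delta_i$. Fix a level $\tau>0$. A *step* consists of points $s,u\in B$ and a set $F$ of elements such that
$$\delta m=m(0)-m(s)\ge\tfrac\tau2\|s\|_M^2,\qquad \tau|F|\le c_s\,\delta m, \tag{2.6}$$
for a fixed constant $c_s$, and
$$|\langle\nabla m(u),v\rangle|\le2\tau|v|_\Delta\quad(v\in\mathcal N_F). \tag{2.7}$$
We call it a *second-order step* if also
$$\langle v,Hv\rangle\ge-\tau\|v\|_M^2\quad(v\in\mathcal N_F). \tag{2.8}$$
The points $s$ and $u$ will differ only in Section 5. As in [9], steps are obtained from a quadratically regularized model.

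**Lemma 3** *Assume that AS.1 holds. A second-order step with $u=s$ and $c_s=2$ can be computed with at most $p$ advances.*

**Proof.** Start from $s=0$ and $F=\emptyset$, and repeat the following. If $q_\tau$ has a minimizer on $s+\mathcal N_F$, choose one, $s+v$. If it lies in $B$, move there and stop; if not, advance along $v$. If $q_\tau$ has no minimizer on $s+\mathcal N_F$, it is nonincreasing on some ray from $s$ in that set, and we advance along this ray.

No move increases $q_\tau$, so on exit $\delta m\ge\frac\tau2\|s\|_M^2\ge\frac\tau2|F|$. The final point minimizes $q_\tau$ on $s+\mathcal N_F$. This gives (2.8), and also $|\langle\nabla m(s),v\rangle|=\tau|\langle Ms,v\rangle|\le\tau|v|_\Delta$ for $v\in\mathcal N_F$. □

**Algorithm**

**step 0: initialization.** Choose $\tau>0$ and positive radii $\Delta_{i,0}$. Set $k=0$.

**step 1: step computation.** Form the models at $x_k$ and compute a step $(s_k,u_k,F_k)$. Set $z_k=x_k+u_k$.

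**step 2: acceptance.** If $\delta f_k\ge\frac14\delta m_k$, the iteration is successful and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.

**step 3: element tests.** Let $R_k$ be the set of elements that violate at least one of
$$\begin{aligned}\delta m_{i,k}-\delta f_{i,k}&\le\tfrac\tau4\|P_is_k\|^2/\Delta_{i,k}^2,\\ \|\nabla f_i(z_k)-\nabla m_{i,k}(u_k)\|&\le\tau/\Delta_{i,k},\\ \|\nabla^2f_i(z_k)-\nabla^2f_i(x_k)\|&\le\tau/\Delta_{i,k}^2.\end{aligned} \tag{2.9}$$
Halve the radii of these elements and keep the others.

**step 4: report.** Report $z_k$ and $E_k=F_k\cup R_k$. Increase $k$ by one and go to step 1.

**End of Algorithm**

The algorithm does not use $\kappa$. One simply stops when the reported set is small enough.

## 3 Global complexity

Each member of $F_k$ is paid for by model decrease, and each member of $R_k$ by a smaller radius. It remains to account for the model decrease lost at unsuccessful iterations, and we charge this to the radii as well.

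**Theorem 4** *Assume that AS.1–AS.3 hold.*

1. *For all $i$ and $k$, $\Delta_{i,k}\ge\min\{\Delta_{i,0},\frac12(\tau/L_i)^{1/3}\}$.*
2. *For all $v\in\mathcal N_{E_k}$, and with the radii of iteration $k$, one has $|\langle\nabla f(z_k),v\rangle|\le3\tau|v|_\Delta$. If the step is second-order, then also $\langle v,\nabla^2f(z_k)v\rangle\ge-2\tau\|v\|_M^2$.*
3. *Let $W$ be any set of elements. There is a set $\mathcal K$ containing all but at most $\sum_{i\in W}\lceil\log_8\max\{1,L_i\Delta_{i,0}^3/\tau\}\rceil$ iterations such that*
$$\tau\sum_{k\in\mathcal K}|E_k|\le4c_sD+(c_s+2)\sum_{i\notin W}L_i\Delta_{i,0}^3. \tag{3.1}$$

**Proof.** By AS.2 and (2.3), the tests (2.9) are passed whenever $L_i\Delta_{i,k}^3\le\tau$. Thus
$$L_i\Delta_{i,k}^3>\tau\quad(i\in R_k), \tag{3.2}$$
which proves the first statement.

If $v\in\mathcal N_{E_k}$, the elements of $R_k$ contribute nothing to the derivatives of $f$ or $m_k$ along $v$. Adding the last two inequalities of (2.9) for the other elements to (2.7) and (2.8) proves the second statement.

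Let $\mathcal K=\{k\mid R_k\cap W=\emptyset\}$. The bound on the size of its complement follows from (3.2). The sequence $\Phi_k=\sum_{i\notin W}L_i\Delta_{i,k}^3$ is nonincreasing and, for $k\in\mathcal K$,
$$\Phi_k-\Phi_{k+1}=\tfrac78\sum_{i\in R_k}L_i\Delta_{i,k}^3\ge\tfrac78\tau|R_k|. \tag{3.3}$$
If such an iteration is unsuccessful, then (2.9), (2.3) and (2.6) give
$$\tfrac34\delta m_k<\delta m_k-\delta f_k\le\tfrac12\delta m_k+\tfrac16\sum_{i\in R_k}L_i\Delta_{i,k}^3,$$
and hence $\delta m_k\le\Phi_k-\Phi_{k+1}$. At successful iterations $\delta m_k\le4\delta f_k$. Therefore $\sum_{k\in\mathcal K}\delta m_k\le4D+\Phi_0$. Combining this with (2.6) and (3.3) yields (3.1). □

When $L$ is known, we choose
$$\Delta_{i,0}=\tfrac12\sqrt{\epsilon/L}\quad\text{for all }i,\qquad \tau=\epsilon^{3/2}/(8\sqrt L), \tag{3.4}$$
and we write
$$N_\epsilon=D\sqrt L\,\epsilon^{-3/2}.$$

**Corollary 5** *Assume that AS.1–AS.3 hold, and use (3.4) and the steps of Lemma 3. Then every $z_k$ is $\epsilon$-critical outside $E_k$, and*
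$$\sum_{k\ge0}|E_k|\le64N_\epsilon .$$
*In particular, for every integer $\kappa\ge0$, at most $64N_\epsilon/(\kappa+1)$ iterations have $|E_k|>\kappa$.*

**Proof.** Since $L\Delta_{i,0}^3=\tau$, (3.2) shows that every $R_k$ is empty. Moreover $3\tau/\Delta_{i,0}\le\epsilon$ and $2\tau/\Delta_{i,0}^2=\sqrt{L\epsilon}$. Apply Theorem 4 with $W=\{1,\dots,p\}$. □

Size independence does not rely on knowing $L$. With $\Delta_{i,0}=\sqrt\epsilon$, $\tau=\epsilon^{3/2}$, $c_s=2$ and $W=\emptyset$, (3.1) shows that at most
$$\frac1\varrho\left(\frac{8D}{p}\,\epsilon^{-3/2}+\frac4p\sum_iL_i\right)$$
iterations have $|E_k|>\varrho p$. The tolerances are then those of Theorem 4, and each depends only on the Lipschitz constant of its own element. A few very nonlinear elements can be placed in $W$, where they cost only the logarithms of their constants. The algorithm need not know which they are.

## 4 Lower bounds

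### 4.1 Arbitrary algorithms

We use the following result of Carmon, Duchi, Hinder and Sidford [3, Section 5]. There is an absolute constant $c_0$ such that, for every integer $T\ge1$ and every $\zeta\in(0,1)$, there is a random smooth function $\varphi$, on a space of sufficiently large dimension, with these properties:

- its Hessian is $c_0$-Lipschitz and $\varphi(0)-\inf\varphi\le c_0T$;
- for every randomized algorithm receiving the value and all derivatives of $\varphi$ at its query points, $\|\nabla\varphi\|>\frac12$ at each of the first $T$ such points, with probability at least $1-\zeta$.

**Theorem 6** *Let $L,D,\epsilon>0$, let $\kappa\ge0$ be an integer, and set $T=\lfloor(2c_0)^{-3/2}N_\epsilon/(\kappa+1)\rfloor$. For every randomized algorithm that receives the values and derivatives of all elements at each query, there is a problem satisfying AS.1–AS.3, with elements of large dimension, on which the following holds with probability at least $\frac12$. None of the first $T$ query points satisfies (2.1) outside a set of at most $\kappa$ elements.*

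**Proof.** We may assume $T\ge1$. Take independent copies $\varphi_1,\dots,\varphi_{\kappa+1}$ with $\zeta=1/(2\kappa+2)$, on disjoint blocks of variables $x^{(i)}$. Put $x_0=0$, $a=\sqrt{2c_0\epsilon/L}$ and $f_i(x)=2\epsilon a\,\varphi_i(x^{(i)}/a)$. The element Hessians are $L$-Lipschitz, and the gap is at most $2(\kappa+1)\epsilon ac_0T\le D$.

Conditionally on the other copies, the algorithm is a randomized algorithm for $\varphi_i$. With probability at least $\frac12$, therefore, $\|\nabla f_i\|>\epsilon$ for all $i$ at all of the first $T$ points. Taking $v=\nabla f_i$ in (2.1) shows that every element must then belong to $E$. Averaging over the copies gives a fixed problem with the same property. □

Corollary 5 is thus optimal in $L$, $D$, $\epsilon$ and $\kappa$ among bounds that do not depend on the element dimensions.

### 4.2 Exact steps in a ball

We call a method a *ball method* if $x_{k+1}\in\{x_k,x_k+s_k\}$, where
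$$(\nabla^2f(x_k)+\lambda_kI)s_k=-\nabla f(x_k),\qquad\nabla^2f(x_k)+\lambda_kI\succeq0. \tag{4.1}$$
This covers exact minimization of Newton's model in a Euclidean ball, with any rules for the radius and for acceptance. It also covers exact cubic regularization. A similar class is studied in [4].

**Theorem 7** *Let $L=1$ and $\epsilon>0$, and let $T\ge1$ and $\kappa\ge0$ be integers. There are problems satisfying AS.1–AS.3, with $d=\omega=1$, that have the following properties.*

1. *For the first, $p=T$ and $N_\epsilon=32p$. From every starting point in a neighbourhood of the origin, every ball method needs at least $p-\kappa$ iterations to become $\epsilon$-critical outside at most $\kappa$ elements.*
2. *For the second, provided $T\ge(\kappa+1)^{1/4}$, one has $N_\epsilon=39T(\kappa+1)^{3/4}$. Every ball method started at the origin needs more than $T$ iterations to satisfy (2.1) alone outside at most $\kappa$ elements.*

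**Proof.** For $a>0$ and $j=1,\dots,T$, let $a_j=a(1+j/T)$, and give variable $j$ the element
$$\phi_j(t)=-\tfrac12a_jt^2+\tfrac16(|t|-a_j)_+^3 .$$
Its second derivative is 1-Lipschitz. Its minimum, attained at $|t|=(2+\sqrt3)a_j$, exceeds $-4a_j^3\ge-32a^3$. Start these variables with modulus at most $a(2T)^{-T}$.

We claim that, for $k\le T$, there is a set $Z_k$ of $T-k$ of these variables with $|x_{k,j}|\le a(2T)^{k-T}$. Suppose this holds for some $k<T$, and let $l=\max Z_k$. By (4.1), $\lambda_k\ge a_l>a$. For every other $j\in Z_k$,
$$|x_{k,j}+s_{k,j}|=\frac{\lambda_k}{\lambda_k-a_j}|x_{k,j}|\le\frac{a_l}{a_l-a_j}|x_{k,j}|\le2T|x_{k,j}|.$$
So $Z_{k+1}=Z_k\setminus\{l\}$ proves the claim.

For the first problem take $a=\sqrt\epsilon$. The gap is at most $32T\epsilon^{3/2}$. Every $j\in Z_k$ has curvature below $-\sqrt\epsilon$ and must be exceptional, which proves the first statement.

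For the second, let $r=\kappa+1$, $a=r^{1/4}\sqrt\epsilon$ and $b=2\epsilon T/a$. Add $r$ variables, each with the element $-2\epsilon t+\frac16(t-b)_+^3$, whose minimum exceeds $-2\epsilon b-3\epsilon^{3/2}$. Since $\lambda_k>a$ for $k<T$, each new variable moves by less than $2\epsilon/a$ in each of the first $T$ iterations. Its derivative is therefore $-2\epsilon$ at $x_0,\dots,x_T$. The gap is at most $(36Tr^{3/4}+3r)\epsilon^{3/2}\le39Tr^{3/4}\epsilon^{3/2}$. □

On the first problem with $\kappa=\lfloor p/2\rfloor$, a ball method takes at least $p/2$ iterations, while Corollary 5 gives an absolute constant.

## 5 Extension to matrix-free steps

Lemma 3 solves one linear algebra problem for each frozen element. We now let all elements reach their boundaries concurrently, using only products with $H$.

The inner iteration is Polyak's heavy ball method [16] with projection. Averaging momentum iterates to obtain a small gradient is used in [12], and random perturbation to detect negative curvature in [11] and, inside a trust region solver, in [10]. What we must add is a count of the negative eigenvalues that can remain when few boundaries are reached.

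### 5.1 The inner iteration

We allow element norms satisfying $\|v\|\le\|v\|_{(i)}\le\sigma\|v\|$ on $\mathcal R_i$. Change variables by $s=M^{-1/2}y$, and put
$$U_i=P_iM^{-1/2}/\Delta_i,\qquad C=\{y\mid\|U_iy\|_{(i)}\le1\text{ for all }i\}.$$
Then $\sum_iU_i^TU_i=I$, $M^{-1/2}C\subseteq B$, and $\|y\|\le\sqrt p$ on $C$. In the coordinate case $M$ is diagonal, and the choice $\|\cdot\|_{(i)}=\sqrt d\,\|\cdot\|_\infty$, with $\sigma=\sqrt d$, makes $C$ a box.

Write
$$q(y)=\tau^{-1}q_\tau(M^{-1/2}y)=\langle b,y\rangle+\tfrac12\langle y,Qy\rangle,\qquad Q=I+\tau^{-1}M^{-1/2}HM^{-1/2}.$$
Choose integers $\ell\ge1$ and $T\ge10$ such that $h=2^{-\ell}$ satisfies $h^2\|Q\|\le1$, and set $J=T/h$. Choose $\xi$ with
$$\langle b,\xi\rangle\le0,\qquad\|\xi\|\le\rho:=h/(2\sigma\sqrt T). \tag{5.1}$$
Starting from $y_0=y_1=\xi$, which is interior to $C$, compute
$$y_{j+1}=\operatorname{proj}_C\left[\frac{2y_j-(1-h)y_{j-1}-h^2\nabla q(y_j)}{1+h}\right]\qquad(j=1,\dots,J).$$

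Let $F$ be the set of $i$ such that $\|U_iy_j\|_{(i)}=1$ for some $j$. Let $\theta_j=4\min\{j,J-j\}/J^2$ for $0\le j\le J$, and $\theta_j=0$ otherwise. These weights sum to one. Put
$$\hat y=\tfrac12(y_J+y_{J+1}),\qquad\bar y=\sum_j\theta_jy_j .$$
We return $F$, $u=M^{-1/2}\bar y$ and $s=M^{-1/2}\hat y$, except that $s=0$ if $F$ is empty.

**Lemma 8** *Assume that AS.1 and (5.1) hold. Then $(s,u,F)$ satisfies (2.6) and (2.7) with $c_s=8\sigma^2T$.*

**Proof.** The projection gives
$$(1+h)y_{j+1}-2y_j+(1-h)y_{j-1}+h^2(b+Qy_j+\vartheta_j)=0, \tag{5.2}$$
where $\vartheta_j$ is in the normal cone of $C$ at $y_{j+1}$. In particular,
$$\vartheta_j\in S_F:=\sum_{i\in F}\operatorname{range}U_i^T .$$

Consider the usual discrete energy of the leapfrog scheme,
$$\mathcal E_j=\frac{\|y_{j+1}-y_j\|^2}{2h^2}+\tfrac12\langle b,y_j+y_{j+1}\rangle+\tfrac12\langle y_j,Qy_{j+1}\rangle .$$
Take the inner product of (5.2) with $(y_{j+1}-y_{j-1})/(2h^2)$. Since $y_{j-1}\in C$, the term in $\vartheta_j$ is nonnegative, and so
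$$\mathcal E_j-\mathcal E_{j-1}\le-\|y_{j+1}-y_{j-1}\|^2/(2h).$$
Now $\mathcal E_0=q(\xi)$. With $e=y_{J+1}-y_J$, we also have $\mathcal E_J=q(\hat y)+\|e\|^2/(2h^2)-\frac18\langle e,Qe\rangle\ge q(\hat y)$. Therefore
$$\sum_{j=1}^J\|y_{j+1}-y_{j-1}\|^2\le2h\,[q(\xi)-q(\hat y)]. \tag{5.3}$$

If $i\in F$, then $\|U_i(y_j-\xi)\|\ge1/(2\sigma)$ for some $j$, and $y_j-\xi$ is a sum of at most $J/2$ of the differences in (5.3). Applying the Cauchy–Schwarz inequality and summing over $i$, we obtain
$$\frac{|F|}{4\sigma^2}\le\frac J2\sum_{j=1}^J\|y_{j+1}-y_{j-1}\|^2\le T\,[q(\xi)-q(\hat y)].$$
By (5.1), $q(\xi)\le1/(8\sigma^2T)$. If $F\neq\emptyset$, it follows that $q(\hat y)\le-|F|/(8\sigma^2T)$. Since $\delta m=\frac\tau2\|s\|_M^2-\tau q(\hat y)$, this proves (2.6). If $F=\emptyset$, (2.6) is trivial.

Next, sum (5.2) with weights $\theta_j/h^2$. This gives $\nabla q(\bar y)+\sum_jc_jy_j\in S_F$, where
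$$c_j=\frac{\theta_{j-1}-2\theta_j+\theta_{j+1}}{h^2}+\frac{\theta_{j-1}-\theta_{j+1}}h,\qquad\sum_j|c_j|\le\frac{16}{T^2}+\frac8T\le1 .$$
Let $v\in\mathcal N_F$ and $\tilde v=M^{1/2}v$. Then $\tilde v\perp S_F$, and $|\langle y,\tilde v\rangle|\le\sum_i\|U_iy\|\,\|U_i\tilde v\|\le|v|_\Delta$ for $y\in C$. Hence
$$|\langle\nabla m(u),v\rangle|=\tau|\langle\nabla q(\bar y)-\bar y,\tilde v\rangle|\le2\tau|v|_\Delta ,$$
which is (2.7). □

### 5.2 Few boundaries cannot restrain many unstable directions

A random perturbation grows exponentially along each eigenvector of negative curvature unless the boundary forces $\vartheta_j$ cancel it. These forces vary in time, so one element can act on many eigenvectors. We show that it can cancel only $d$ times a polylogarithmic number of them.

Define $\zeta_T$ by
$$\zeta_T^3=2^{13-T}\sigma^2np^3h^{-6}, \tag{5.4}$$
and take $T$ large enough that $\zeta_T\le1$. Let $\xi'$ be Gaussian with mean zero and covariance $\varsigma^2I$, where $\varsigma=\rho\sqrt{\zeta_T/(2n)}$. If $\|\xi'\|\le\rho$, take $\xi=\pm\xi'$ so that (5.1) holds. Otherwise take $\xi=0$.

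**Lemma 9** *Assume that AS.1 holds and choose $\xi$ as above. With probability at least $1-\zeta_T$, the number of eigenvalues of $Q$ that are at most $-4$ does not exceed $(\ell Td+1)|F|$.*

**Proof.** Let $V$ be the span of the corresponding eigenvectors, and $\Pi$ its orthogonal projector. We may assume $V\neq\{0\}$. For an eigenvalue $-\mu\le-4$, we have $4h^2\le\mu h^2\le1$. The function $2(\cosh a-1)+2h\sinh a$ increases for $a\ge0$, is below $4h^2$ at $a=h$, and exceeds $1$ at $a=1$. It therefore equals $\mu h^2$ at some $a\in(h,1)$. Thus there is a symmetric operator $A$ on $V$, with spectrum in $(h,1)$, such that
$$2I-h^2Q=(1+h)e^{A}+(1-h)e^{-A}\quad\text{on }V.$$

Put $\pi_j=(1+h)\Pi y_{j+1}-(1-h)e^{-A}\Pi y_j$ and $r_j=-h^2(b+\vartheta_j)$. Equation (5.2) shows that $\|r_j\|\le5\sqrt p$ and that $\pi_j-e^A\pi_{j-1}=\Pi r_j$. Multiplying by $e^{-jA}$ and summing gives
$$G\,\Pi\xi=e^{-JA}\pi_J-\sum_{j=1}^Je^{-jA}\Pi r_j,\qquad G=(1+h)I-(1-h)e^{-A}\succeq2hI. \tag{5.5}$$
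The first term on the right has norm at most $2\sqrt p\,e^{-T}$. Split $r_j=r^\perp+r_j'$, where $r_j'\in S_F$ and $r^\perp\perp S_F$. Then $\|r_j'\|\le5\sqrt p$. Because $\vartheta_j\in S_F$, the vector $r^\perp$ depends only on $b$ and $F$.

We now expand the exponentials on dyadic intervals, a device familiar from fast Laplace transforms [17]. If $\alpha/2<a\le\alpha$, then
$$e^{-ja}=\sum_{\iota\ge0}e^{-j\alpha}\frac{(j\alpha)^\iota}{\iota!}\Big(1-\frac a\alpha\Big)^\iota .$$
The coefficients are nonnegative and sum to one, so the terms with $\iota\ge T$ contribute at most $2^{-T}$. For $0\le l<\ell$, let $\Pi_l$ project onto the eigenvectors of $A$ with eigenvalue in $(2^{-l-1},2^{-l}]$. Every vector $e^{-jA}\Pi r_j'$ is then within $5\sqrt p\,2^{-T}$ of the subspace
$$Y_F=\sum_{l<\ell}\ \sum_{\iota<T}(I-2^lA)^\iota\,\Pi_lS_F,\qquad\dim Y_F\le\ell Td|F|.$$
By (5.5), the distance from $\Pi\xi$ to the affine subspace
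$$\mathcal A_F=G^{-1}\Big(Y_F-\sum_{j=1}^Je^{-jA}\Pi r^\perp\Big)$$
is at most
$$\frac{2\sqrt p\,e^{-T}+5\sqrt p\,J2^{-T}}{2h}\le\eta:=4\sqrt p\,T\,2^{-T}h^{-2}.$$
Since $T^{3/2}\le2^{T/2}$ for $T\ge10$, (5.4) gives $\eta/\varsigma\le\zeta_T/(8p)$.

For each fixed set $F$, the space $\mathcal A_F$ is not random. If $\dim V>(\ell Td+1)|F|$, its codimension in $V$ is at least $|F|+1$. A Gaussian variable of standard deviation $\varsigma$ falls in a given interval of length $2\eta$ with probability at most $\eta/\varsigma$. The probability that one of $\pm\Pi\xi'$ lies within $\eta$ of $\mathcal A_F$ is therefore at most $2(\eta/\varsigma)^{|F|+1}$. Summing over all such sets gives at most
$$\sum_{k\ge0}2p^k(\eta/\varsigma)^{k+1}\le4\eta/\varsigma\le\zeta_T/2 .$$
Finally, Markov's inequality shows that $\|\xi'\|>\rho$ has probability at most $\zeta_T/2$. Outside these two events the conclusion holds. □

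### 5.3 The total number of products

**AS.4** $\|\nabla^2f_i(x_k)\|\le\beta$ for all $i$ and $k$, and $\epsilon\le\beta^2/L$.

With (3.4), we have $\tau M=\frac12\sqrt{L\epsilon}\sum_iP_i$, and hence $\|Q\|\le3\beta/\sqrt{L\epsilon}$. We take the least $\ell$ with $4^\ell\ge3\beta/\sqrt{L\epsilon}$, so that $1/h=O(\beta^{1/2}(L\epsilon)^{-1/4})$.

**Theorem 10** *Assume that AS.1–AS.4 hold with known $L$, $\beta$ and $D$, and let $\kappa\ge0$ be an integer. Run the algorithm with (3.4) and the steps of Section 5.1. Each inner iteration uses one product with $Q$ and one projection onto $C$.*

1. *With $\xi=0$ and $T=10$, a point satisfying (2.1) outside at most $\kappa$ elements is found within*
$$O\left(\frac{\beta^{1/2}}{(L\epsilon)^{1/4}}\left[1+\frac{\sigma^2N_\epsilon}{\kappa+1}\right]\right)$$
*inner iterations.*
2. *Let $\zeta\in(0,1)$ and $\Lambda=\log[2\sigma np(1+N_\epsilon)/(h\zeta)]$. With independent random starts and a suitable $T=O(\Lambda)$, a point $z$ satisfying (2.1) outside at most $\kappa$ elements is found within*
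$$O\left(\frac{\beta^{1/2}}{(L\epsilon)^{1/4}}\left[\Lambda+\frac{\sigma^2d\,\Lambda^4N_\epsilon}{\kappa+1}\right]\right)$$
*inner iterations. With probability at least $1-\zeta$, at most $\kappa$ eigenvalues of $\nabla^2f(z)$ lie below $-3\omega\sqrt{L\epsilon}$.*

*The implied constants are absolute.*

**Proof.** By (3.2), the tests (2.9) always hold and need not be performed. Thus $E_k=F_k$. Lemma 8 and Theorem 4, with $W=\{1,\dots,p\}$, show that $z_k$ satisfies (2.1) outside $F_k$ and that
$$\sum_k|F_k|\le256\sigma^2TN_\epsilon . \tag{5.6}$$
Each step takes $T/h$ inner iterations. The first statement follows by stopping when $|F_k|\le\kappa$.

For the second, choose the least $T\ge10$ with $(1+256\sigma^2TN_\epsilon)\zeta_T\le\zeta$. By (5.4), $\ell\le T=O(\Lambda)$. Stop at the first $k$ with $(\ell Td+1)|F_k|\le\kappa$. By (5.6), at most $256\sigma^2T(\ell Td+1)N_\epsilon/(\kappa+1)$ iterations precede it, which gives the stated cost.

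Each preceding iteration has $F_k\ne\emptyset$, so there are at most $1+256\sigma^2TN_\epsilon$ iterations in all. With probability at least $1-\zeta$, the conclusion of Lemma 9 holds at every one of them. At the last iteration we then have $H\succeq-5\tau M$ on a subspace of codimension at most $\kappa$. On that subspace, the third test in (2.9) gives
$$\nabla^2f(z_k)\succeq-6\tau M\succeq-3\omega\sqrt{L\epsilon}\,I,$$
and the minimax principle completes the proof. □

In the coordinate case, an inner iteration costs $O(pd^2)$ arithmetic operations once the element Hessians are available. Under the assumptions of the table in Section 1, the total arithmetic is therefore $O(p\,\epsilon^{-7/4})$ up to logarithms, which is nearly linear in the size of the problem. The earlier second-order bounds give $p^2\epsilon^{-7/4}$.

## 6 Conclusions

A structured trust region gains model decrease from every element that reaches its boundary. For unconstrained problems with Lipschitz element Hessians, this yields a sharp estimate involving the whole negative spectrum. It also bounds the number of exceptional elements summed over all iterations, and leads to complexity bounds that do not grow with the size of the problem when the gap per element is bounded and a fixed fraction of exceptions is allowed.

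The factor $\kappa+1$ comes from the shape of the region, while the separate radii serve to adapt to unknown and unequal Lipschitz constants. Accordingly, Theorem 7 concerns exact Euclidean steps and says nothing against a single radius in another norm.

Some questions remain. Theorem 6 needs elements of large dimension. The exponent $7/4$ is optimal for gradient methods on unstructured problems [19], but we have not proved a lower bound on the number of products in our setting. The matrix-free method bounds the number of significantly negative eigenvalues, which is weaker than confining the negative curvature to a known set of elements. Finally, we have not treated convex constraints, and the radii of the algorithm in Section 2.3 never increase, as they should in a practical code.
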